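\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short proof of tail-robustness for shape-scale inverse-gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shrinkage prior for sparse positive-valued data should have little relative effect on a very large observation.
Hamura, Onizuka, Hashimoto and Sugasawa established this property for gamma observations under shape-scale mixtures of inverse-gamma distributions, and found the exact asymptotics of the expected shrinkage factor.
This paper gives a self-contained, one-page proof of their theorem.
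A second-moment bound removes large values of the local parameter, and a linear change of variables handles small ones.
The argument yields the same rate and constant without one of the two original assumptions on the mixing density.
We also give a short proof of their Kullback--Leibler risk bounds, in a sharper form.
\end{abstract}

\section{Introduction}

Waiting times, lengths of hospital stay and sampling variances are often recorded for many units at once.
Typically most units have nearly the same mean and a few have a much larger one.
A global-local shrinkage prior is meant to pool the first group without distorting the second.
The latter requirement is called tail-robustness.

For gamma observations, \citet{HOHS} introduced inverse-gamma priors in which a local parameter $u$ enters both the shape and the scale.
Their main theorem (Theorem~1; our numbering follows the arXiv version) implies that the expected shrinkage factor decays like an explicit constant times $1/\log y$ as the observation $y$ grows.
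In this paper we prove that theorem, including the rate, from two observations.
For bounded $u$, the marginal likelihood is $u\,y^{-2-u}$ times a bounded continuous factor.
For $u\ge2$, it is $O(y^{-3})$ uniformly in $u$, because the conditional prior has second moment at most $2$.

Tail-robustness has been studied for Gaussian data by \citet{CPS} and for counts by \citet{DD} and \citet{HIS}.
In those models the local parameter is a pure scale.
For shape-scale mixtures, the only earlier proof that we know is the original one, which rests on four lemmas and is described in Section~\ref{sec:tail}.
Recently, \citet{WF} adapted the prior to small area estimation.
Their concentration theorem for the shrinkage factor concerns a different limit, in which the global parameter diverges.

Our tools are classical.
Rescaling followed by dominated convergence is the usual Abelian argument for Laplace transforms \citep[cf.][Section~XIII.5]{Feller}.
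\citet{HOHS} themselves use it for the marginal \emph{prior} in their Theorem~S1(i), and that is the closest precedent for our proof.
What we add is that a Markov-type moment bound lets the same argument apply directly to the \emph{posterior}.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:theory} states the results and compares the proofs, and Section~\ref{sec:discussion} concludes.
Complete proofs are in the Supplementary Material that follows the references.
They assume no result of \citet{HOHS}.

\section{Gamma observations and shape-scale mixtures}
\label{sec:model}

\subsection{Setting and model}

Write $\Ga(a,b)$ for the gamma distribution with shape $a$ and rate $b$, and $\IG(a,b)$ for the distribution of its reciprocal.
For a fixed $\delta>0$ and a probability density $\pi$ on $(0,\infty)$, the model is
\begin{equation}\label{eq:model}
y\mid\lambda\sim\Ga(\delta,\delta/\lambda),\qquad
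\lambda\mid u\sim\IG(1+u,u),\qquad
u\sim\pi .
\end{equation}
This is the setting of Section~3 of \citet{HOHS}, where both global parameters are set to $1$.
The coordinates of a sequence of observations are then independent, so we omit their index.
The sampling density is denoted by $f(y\mid\lambda)$.

Conjugacy gives $\lambda\mid y,u\sim\IG(1+u+\delta,\,u+\delta y)$, and hence
\begin{equation}\label{eq:mean}
E(\lambda\mid y)=y-(y-1)\,E(\kappa\mid y),\qquad \kappa=\frac{u}{\delta+u}.
\end{equation}
Thus the shrinkage factor $\kappa$ measures how far the estimate moves from $y$ toward the prior mean $1$.

\subsection{Priors for the local parameter}

Put $\ell(t)=1+\log(1+t)$.
We consider proper priors such that
\begin{equation}\label{eq:origin}
\pi(u)\sim C\,\frac{u^{\alpha-1}}{\ell(1/u)^{1+\gamma}}
\quad\text{as $u\to0$, for some $C>0$, $\alpha\ge0$ and $\gamma\ge-1$,}
\end{equation}
where $\sim$ between functions means that their ratio tends to $1$.
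The two examples proposed by \citet{HOHS} are the scaled beta and inverse rescaled beta densities with $a,b>0$,
\[
\pi_{\mathrm{SB}}(u)\propto\frac{u^{a-1}}{(1+u)^{a+b}},\qquad
\pi_{\mathrm{IRB}}(u)\propto\frac{\{\log(1+1/u)\}^{b-1}}{u(1+u)\,\ell(1/u)^{a+b}} .
\]
They satisfy \eqref{eq:origin} with $(\alpha,\gamma)=(a,-1)$ and $(0,a)$, respectively, and both decay like $u^{-1-b}$ at infinity.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Tail-robustness}
\label{sec:tail}

\begin{thm}\label{thm:tail}
In model \eqref{eq:model}, let $\pi$ be any probability density satisfying \eqref{eq:origin}. Then
\[
E(\kappa\mid y)\sim\frac{1+\alpha}{\delta\log y}\qquad\text{as }y\to\infty .
\]
\end{thm}

Theorem~1 of \citet{HOHS} assumes \eqref{eq:origin} and also $\sup_{u\ge1}u\pi(u)<\infty$.
It asserts that $E(\kappa\mid y)\sim\delta^{-1}(1+\alpha)\kappa^*(\delta y)\to0$ for some positive function $\kappa^*$, and a remark after its proof shows that $\kappa^*(x)\sim1/\log x$.
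Theorem~\ref{thm:tail} gives both assertions, with $\kappa^*(x)=1/\log(1+x)$.
The particular $\kappa^*$ constructed in that paper is covered by Remark~\ref{rem:kappa}.
By \eqref{eq:mean}, it follows that $E(\lambda\mid y)/y\to1$, which is weak tail-robustness.

The original proof inserts a damping factor $e^{-\varepsilon u}$ into the posterior and controls its effect by two covariance inequalities (Lemma~S2 there).
It then changes variables through the inverse of $\varphi(t)=t\log(1+1/t)$, for which seven properties are established (Lemmas~S1 and S3).
A dominating function is built separately on three ranges with the help of Stirling's bounds (Lemma~S4), and finally the limits $y\to\infty$ and $\varepsilon\to0$ are combined.

None of these steps occurs in our proof.
We bound the likelihood for large $u$ \emph{before} integrating out $\lambda$, so gamma functions appear only on a compact set, where continuity is enough.
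The change of variables is then $v=u\log y$, and there is a single limit.

\subsection{Kullback--Leibler risk under sparsity}

For completeness we also treat the second theorem of \citet{HOHS}, which is independent of the first.
Let $y_1,y_2,\dots$ be independent draws from $f(\cdot\mid\lambda_0)$.
Let $\hat f_k$ be the Bayes predictive density based on $y_1,\dots,y_k$, under the prior for $\lambda$ in \eqref{eq:model}.
With $D^{\mathrm{KL}}$ denoting Kullback--Leibler divergence, the Ces\`aro-mean risk is
\[
R_n=\frac1n\sum_{k=1}^nE_{\lambda_0}D^{\mathrm{KL}}\bigl(f(\cdot\mid\lambda_0),\hat f_k\bigr).
\]

\begin{thm}\label{thm:KL}
For every probability density $\pi$ and every $\lambda_0>0$, we have $nR_n\le\frac12\log n+O(1)$.
If $\lambda_0=1$ and $\liminf_{u\to\infty}u^{1+b}\pi(u)>0$ for some $0<b\le1/2$, then
\[
nR_n\le
\begin{cases}
b\log n+O(1), & \text{if } b<1/2,\\
\frac12\log n-\log\log n+O(1), & \text{if } b=1/2.
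\end{cases}
\]
\end{thm}

These bounds imply the rates $O(n^{-1}\log n)$ and $O\{n^{-1}(\log n-\log\log n)\}$ in Theorem~2 of \citet{HOHS}.
Like theirs, our proof combines the inequality of \citet{Barron} with the mixture formula for the prior density of $1/\lambda$.
The improvement comes from using an interval with length of order $n^{-1/2}$ instead of $n^{-1}$, which is the standard choice for regular models \citep{CB}.

\section{Discussion}
\label{sec:discussion}

The proof explains the form of Theorem~\ref{thm:tail}.
Because $u$ enters the shape, it acts as a tail index, and a large observation weights it by $y^{-u}=e^{-u\log y}$.
This produces the rate $1/\log y$.
The likelihood contributes a further factor $u$, which turns the prior power $u^{\alpha-1}$ into $u^{\alpha}$.
The constant $1+\alpha$ is therefore the mean of a $\Ga(1+\alpha,1)$ distribution, and this distribution is the limiting posterior of $u\log y$ (Remark~\ref{rem:gamma}).
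Gamma limits at the boundary of a parameter space are known in the large-sample setting from \citet{BG}.
As in \citet{HOHS}, all statements here hold for fixed global parameters.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Preliminaries}

Let $w_y(u)=y^2E\{f(y\mid\lambda)\mid u\}$, the expectation being over $\lambda\sim\IG(1+u,u)$.
The posterior density of $u$ is proportional to $w_y(u)\pi(u)$.
Evaluating the gamma integral gives
\begin{equation}\label{eq:w}
w_y(u)=u\,y^{-u}\,h(u,1/y),\qquad
h(u,s)=\frac{\delta^{\delta}\,u^{u}\,\Gamma(u+\delta+1)}{\Gamma(\delta)\,\Gamma(u+1)\,(\delta+su)^{u+\delta+1}} .
\end{equation}
With $0^0=1$, the function $h$ is continuous, hence bounded, on $[0,2]\times[0,1]$, and $h(0,0)=1$.

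\begin{lem}\label{lem:tail}
For each $r\in(0,1]$, we have $\sup_{u\ge r}w_y(u)=O(y^{-r})$ as $y\to\infty$.
\end{lem}

\begin{proof}
For $r\le u\le2$ this follows from \eqref{eq:w} and the boundedness of $h$.
For $u\ge2$, note that
\[
\frac{y^3}{\lambda^2}f(y\mid\lambda)
=\frac{\delta^\delta}{\Gamma(\delta)}\Bigl(\frac y\lambda\Bigr)^{\delta+2}e^{-\delta y/\lambda}\le K
\]
for a constant $K$ depending only on $\delta$.
Since $E(\lambda^2\mid u)=u/(u-1)\le2$, we get $w_y(u)\le2K/y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}

\begin{proof}
Fix $r\in(0,1]$ such that the two sides of \eqref{eq:origin} are within a factor $2$ of each other on $(0,r)$.
Put $L=\log y$, and take $y$ so large that $L>1/r$.
For $j=0,1$, define
\[
J_j=\frac{L^2}{\pi(1/L)}\int_0^\infty\Bigl(\frac{\delta Lu}{\delta+u}\Bigr)^{j}w_y(u)\,\pi(u)\dd u ,
\]
so that $\delta L\,E(\kappa\mid y)=J_1/J_0$.

By Lemma~\ref{lem:tail} and $\int\pi=1$, the range $u\ge r$ contributes $O\{L^3e^{-rL}/\pi(1/L)\}$ to $J_j$.
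This tends to $0$, since $1/\pi(1/L)$ grows at most polynomially in $L$ by \eqref{eq:origin}.

By \eqref{eq:w} and the substitution $u=v/L$, the range $u<r$ contributes
\begin{equation}\label{eq:main}
\int_0^{rL}\Bigl(\frac{\delta v}{\delta+v/L}\Bigr)^{j}\,v\,e^{-v}\,
h\Bigl(\frac vL,\frac1y\Bigr)\,\frac{\pi(v/L)}{\pi(1/L)}\dd v .
\end{equation}
For fixed $v>0$ we have $\ell(L/v)\sim\ell(L)$, so $\pi(v/L)/\pi(1/L)\to v^{\alpha-1}$ and the integrand tends to $v^{\alpha+j}e^{-v}$.
Moreover, $\ell(L)\le\ell(L/v)+\log(1+v)\le(1+v)\,\ell(L/v)$, so the choice of $r$ gives
\[
\frac{\pi(v/L)}{\pi(1/L)}\le4\,v^{\alpha-1}(1+v)^{1+\gamma}\qquad\text{for }0<v<rL .
\]
The integrand is therefore at most a constant times the integrable function $v^{\alpha+j}(1+v)^{1+\gamma}e^{-v}$.
By dominated convergence $J_j\to\Gamma(\alpha+j+1)$, and
\[
\delta\,(\log y)\,E(\kappa\mid y)=\frac{J_1}{J_0}\to\frac{\Gamma(\alpha+2)}{\Gamma(\alpha+1)}=1+\alpha .\qedhere
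\]
\end{proof}

\begin{rem}\label{rem:kappa}\upshape
The function used by \citet{HOHS} is $\kappa^*(x)=xt$, where $t>0$ solves $t\log(1+1/t)=1/x$ for $x>1$.
As $x\to\infty$ we have $t\to0$, and
\[
\log x=\log(1/t)-\log\log(1+1/t)\sim\log(1+1/t)=1/\kappa^*(x).
\]
Hence $\kappa^*(\delta y)\sim1/\log y$, and Theorem~\ref{thm:tail} gives their formula with this $\kappa^*$ too.
\end{rem}

\begin{rem}\label{rem:gamma}\upshape
On $(0,rL)$, the posterior density of $v=u\log y$ is the integrand of \eqref{eq:main} with $j=0$, divided by $J_0$.
It converges pointwise to $v^\alpha e^{-v}/\Gamma(1+\alpha)$.
By Scheff\'e's lemma, the posterior of $u\log y$ converges in total variation to $\Ga(1+\alpha,1)$.
\end{rem}

\section{Proof of Theorem~\ref{thm:KL}}

\begin{proof}
Put $\rho(t)=t-1-\log t$.
Direct calculation gives $D^{\mathrm{KL}}(f(\cdot\mid\lambda_0),f(\cdot\mid\lambda))=\delta\rho(\lambda_0/\lambda)$.
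We first recall Barron's argument.
If $p$ is the marginal prior density of $\lambda$ and $A$ is a set of positive prior probability, then
\[
nR_n\le E_{\lambda_0}\log
\frac{\prod_{k=1}^{n+1}f(y_k\mid\lambda_0)}{\int\prod_{k=1}^{n+1}f(y_k\mid\lambda)\,p(\lambda)\dd\lambda}
\le(n+1)\,\delta\sup_{\lambda\in A}\rho(\lambda_0/\lambda)-\log\pr(\lambda\in A).
\]
Indeed, the denominator equals $\prod_{k=0}^n\hat f_k(y_{k+1})$, where $\hat f_0$ is the prior predictive density.
The middle term is thus $nR_n$ plus the nonnegative risk of $\hat f_0$.
The second inequality follows by restricting the integral to $A$ and applying Jensen's inequality.

Take $A=\{\lambda:1/\lambda\in I_n\}$, where $I_n=[1/\lambda_0,\,(1+n^{-1/2})/\lambda_0]$.
Since $\rho(t)\le(t-1)^2/2$ for $t\ge1$, we have $\rho(\lambda_0/\lambda)\le1/(2n)$ on $A$.
Given $u$, the variable $\theta=1/\lambda$ is $\Ga(1+u,u)$, so its prior density is
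\[
q(\theta)=\int_0^\infty\frac{u^ue^{-u}}{\Gamma(u)}\,e^{-u\rho(\theta)}\,\pi(u)\dd u .
\]
As $I_n$ has length $n^{-1/2}/\lambda_0$, we obtain
\begin{equation}\label{eq:risk}
nR_n\le\delta+\log\lambda_0+\tfrac12\log n-\log\inf_{\theta\in I_n}q(\theta).
\end{equation}
Every $I_n$ lies in $[1/\lambda_0,2/\lambda_0]$.
On this interval $\rho$ is bounded, so $q$ is bounded below by a positive constant.
This proves the first assertion.

Under the assumptions of the second assertion, $e^{-u\rho(\theta)}\ge e^{-1/2}$ for $\theta\in I_n$ and $u\le n$.
By Stirling's formula, $u^ue^{-u}/\Gamma(u)$ is asymptotic to a positive multiple of $u^{1/2}$ as $u\to\infty$.
Hence there are constants $c,u_0>0$ such that, for all $n>u_0$,
\[
\inf_{\theta\in I_n}q(\theta)\ge c\int_{u_0}^nu^{-1/2-b}\dd u .
\]
The integral is of order $n^{1/2-b}$ if $b<1/2$, and of order $\log n$ if $b=1/2$.
Substituting into \eqref{eq:risk} gives the two bounds.
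\end{proof}

\end{document}
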